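# Truthful Residential Demand Response via Thompson Sampling: Sufficiency and Necessity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In residential demand response (DR), an aggregator can use Thompson sampling (TS) to learn which customers are reliable while selecting them by their bids. Since the bids decide who is observed, a customer may lie in order to steer the learning. This paper asks which learning rules are immune to such manipulation. We show that exact TS turns a truthful single-event auction into a mechanism that is exactly truthful for forward-looking customers with arbitrarily varying costs, at a loss of $O(\sqrt{T\log T})$ over $T$ events. Conversely, whatever its payments, a truthful no-regret mechanism that depends on the past only through the observed responses must select every customer with its TS probability. The variational approximation proposed for DR instead lets a customer gain $\Omega(T)$ from one false bid. If customers privately know their own behavior parameters, exact truthfulness rules out any benefit from learning, and the worst-case gain against TS is $T^{2/3}$ up to logarithmic factors.

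## I. Introduction

Incentive-based DR programs pay households to reduce load when the grid is short of capacity. A recruited household may opt out, so the system aggregator (SA) has to learn whom it can rely on. Chen, Nie and Li [1] model this task as a contextual bandit. Their online learning and selection (OLS) algorithm samples the behavior parameters from a posterior and then solves a knapsack problem. They analyze it under exact Bayesian inference and implement it with a variational approximation.

The knapsack weights in [1] are prices that customers report anew at every event, and they are taken at face value. Paying critical prices removes the motive to lie within one event. Learning creates a second motive: by underbidding or staying away, a customer changes what the SA learns about it and its rivals, and thereby changes its future payments. A related effect is known in advertising auctions [2]. It is natural to ask whether OLS can be manipulated in this way, and whether another learning rule would do better.

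Much of the work on truthful bandits lets each agent bid once, at the start. Deterministic mechanisms then suffer regret of order $T^{2/3}$ [3], [4], while randomized ones attain $\tilde O(\sqrt T)$ [5]; see [6] for adversarial rewards. These guarantees need no prior, but they do not cover costs and bids that change between events. A bandit mechanism for DR is proposed in [7].

With repeated reports, references [8], [9] obtain approximate truthfulness. The dynamic pivot mechanism [10] is exactly truthful, but it needs a stochastic model of future types and implements the optimal dynamic policy. Reference [11] studies revenue maximization without such forecasts, and our Lemma 2 is akin to its balance independence condition. TS has also been studied without payments, for myopic users who may reject a recommendation [12] or misreport a context [13].

In this paper, we show that truthfulness characterizes TS. There are four results:

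1. Exact TS with critical prices is truthful for every sequence of costs and contexts. It can also keep the payments within each event's budget.
2. Every stationary, truthful, no-regret mechanism has the selection probabilities of OLS. An asymptotic version holds without stationarity.
3. Under critical prices, other ways of feeding estimates to the knapsack problem allow a gain linear in $T$.
4. For customers who know their own parameters, exact truthfulness is incompatible with learning, and the gain against TS has the tight exponent $2/3$.

The first result rests on the fact that a posterior sample is distributed as the prior. Distribution-preserving resampling serves a different purpose in [14]. To our knowledge, neither this use of TS nor its converse has appeared before.

Section II gives the model and Section III the algorithm. Section IV states and proves the results, Section V works out an example, and Section VI concludes.

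## II. Problem Formulation

### A. Residential DR Model with Bidding

There are $N$ customers. Their parameters $\theta_i\in[-L,L]^m$ are drawn independently from known priors $\mathcal P_i$, and $\Theta:=(\theta_i)_{i\in[N]}$. Event $t$ has a description $e_t$, which consists of a budget $b_t>0$, reducible loads $d_{i,t}>0$ and contexts $x_{i,t}\in\{1\}\times[-1,1]^{m-1}$.

Customer $i$ has a private cost $c_{i,t}>0$ of being enrolled and submits a bid $r_{i,t}>0$. The SA selects a set $S_t$ with

$$\sum_{i\in S_t}r_{i,t}\le b_t. \tag{1}$$

A customer *abstains* by bidding above $b_t$. Each selected customer stays in with probability

$$p_{i,t}=\phi(x_{i,t}^\top\theta_i),\qquad \phi(y):=1/(1+e^{-y}),$$

independently given $\Theta$, and the outcome $z_{i,t}\in\{0,1\}$ is observed. The utility of a selected customer is its payment minus $c_{i,t}$. Other customers are not paid and have utility zero.

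The expected load reduction of a set $S$ is $f_t(S):=\sum_{i\in S}d_{i,t}p_{i,t}$. Let $S_t^*$ maximize it subject to (1). With all bids equal to costs, define

$$\mathrm{BayRegret}(T):=\sum_{t=1}^T\mathbb E\,[f_t(S_t^*)-f_t(S_t)].$$

### B. Mechanisms and Truthfulness

The public *history* $H_t$ lists the descriptions, bids, selections and outcomes before event $t$. The *record* $\mathcal D_t$ keeps only each customer's list of observed context–outcome pairs.

A *mechanism* is a measurable randomized rule that chooses $S_t$ and the payments from $(H_t,e_t,r_t)$. Payments have finite means and may also depend on the current outcomes. The mechanism does not know future events or the horizon.

A *scenario* is a finite sequence $(e_t,c_t)_{t\le T}$. A customer's strategy may depend on the history and on the entire scenario. The *gain* of a strategy is the increase in expected total utility over truthful bidding, when all other customers bid their costs. A mechanism is

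- **truthful** if no strategy has positive gain in any scenario;
- **no-regret** if $\mathrm{BayRegret}(T)=o(T)$ along every eventually constant sequence $(e_t,c_t)$;
- **stationary** if it depends on $H_t$ only through $\mathcal D_t$.

A history is *reachable* if it has positive probability given its descriptions and bids. A customer is *informed* if its strategy may also depend on its own $\theta_i$. Customers are not informed unless stated otherwise.

**Remark.** In line with the budget constraint of [1], costs and bids refer to enrollment, whether or not the customer later opts out. Contexts are exogenous, so fatigue caused by past selections is not covered.

## III. Algorithm Design

### A. Offline Oracle and Critical Prices

An *oracle* $\mathcal O(e,r,p)$ returns a set satisfying (1). It is *monotone* if a selected customer remains selected when it lowers its bid. The *critical price* of customer $i$ is

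$$\pi_i(e,r_{-i},p):=\sup\{a:\ i\in\mathcal O(e,(a,r_{-i}),p)\},$$

with $\sup\emptyset=0$. It is at most the budget and does not depend on $r_i$.

**Example 1.** The *exact oracle* maximizes $\sum_{i\in S}d_ip_i$ subject to (1), as in [1]. Ties are broken by a fixed order that puts larger sets first. Lowering $r_i$ only adds feasible sets containing $i$, so this oracle is monotone. Its critical price is also nondecreasing in $p_i$. The critical prices of the selected customers may sum to more than the budget. □

**Example 2.** Budget-feasible auctions [16] keep the payments themselves within budget. Reference [17] gives a deterministic monotone oracle whose total critical payment never exceeds the budget and whose objective value is at least one third of the optimum. □

### B. Online Learning, Selection and Payment

**Algorithm 1.** Given the priors and a monotone oracle $\mathcal O$, repeat for $t=1,2,\dots$

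1. Receive $e_t$ and the bids $r_t$.
2. Independently for each $i$, draw $\hat\theta_{i,t}$ from the exact posterior computed from $\mathcal P_i$ and the record. Set $\hat p_{i,t}=\phi(x_{i,t}^\top\hat\theta_{i,t})$.
3. Select $S_t=\mathcal O(e_t,r_t,\hat p_t)$.
4. Pay each $i\in S_t$ the price $\pi_{i,t}:=\pi_i(e_t,r_{-i,t},\hat p_t)$.
5. Observe the outcomes and add them to the record.

With the exact oracle, the selections are those of OLS under exact inference. The prices are computed from the same sample as the selection.

## IV. Performance Analysis

### A. Main Results

Let $\bar d$ and $\bar b$ bound the loads and budgets of the scenario, and let $M:=\lceil 2mLT\rceil^m$.

**Theorem 1.** *For every monotone oracle, Algorithm 1 is truthful. Truthful bidding maximizes the expected utility of each event separately and never yields negative utility. Under truthful bidding,*

$$\sum_{t=1}^T\mathbb E\big[f_t(\mathcal O(e_t,c_t,p_t))-f_t(S_t)\big]\le \bar dN\sqrt{T(1+\log M)/2}. \tag{2}$$

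Truthfulness therefore holds however customers discount the future. For Example 1, (2) bounds the Bayesian regret. For Example 2, the payments respect every budget, and the expected load reduction is at least one third of the optimum minus the right side of (2).

For the converse, call $(e,r)$ *generic* if no subset of the bids sums exactly to the budget. To cover approximately optimal mechanisms as well, call a stationary mechanism *responsive* if the following hold at every record:

- **(R1)** A customer who bids strictly below the budget while all others abstain is always selected.
- **(R2)** For all $i\ne j$ and every context $x$, there is an event in which $j$ has context $x$, customers $i$ and $j$ bid in $(b/2,b)$, all others abstain, and $j$ is selected with probability less than one.

**Theorem 2.** *Suppose the priors have densities. Fix a truthful mechanism, a customer $i$ and a generic $(e,r)$ with optimal set $S^*=S^*(\Theta)$.*

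*(a) If the mechanism is stationary and no-regret, then at every record $\mathcal D$,*

$$\mathbb P(i\text{ is selected}\mid\mathcal D)=\mathbb P(i\in S^*\mid\mathcal D). \tag{3}$$

*(b) Suppose only that the mechanism is no-regret. Let $H$ be a reachable history before event $s$. Repeat $(e,r)$ from event $s$ on, except that $i$ abstains until it returns at event $t$. Its probability $q_t$ of then being selected, given $H$, satisfies*

$$\frac1T\sum_{t=s}^T\big|q_t-\mathbb P(i\in S^*\mid H)\big|\to0.$$

*(c) Suppose the mechanism is stationary, responsive, and ignores the order of observations. Let $h(\mathcal D)$ be the left limit, in $r_i$, of the probability of selecting $i$. Then there is a function $\chi$ with values in $[0,1]$ such that $h(\mathcal D)=\mathbb E[\chi(\Theta)\mid\mathcal D]$ for all $\mathcal D$.*

Equation (3) is the selection probability of exact OLS, and it is forced whatever payment rule is used. Part (b) shows that even a nonstationary mechanism cannot give long-absent customers priority, as optimistic algorithms do. Exact equality does require stationarity, since a mechanism could idle for one event and then run Algorithm 1.

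The next result measures how much other rules can be manipulated. Take four customers, where $\theta_1=\theta_2=\theta_3=0$ are known and $\mathcal P_4$ has a density. A *plug-in rule* draws an estimate $\hat p\in[0,1]$ for customer 4 from a law $Q(\cdot\mid\mathcal D,x)$, which depends on that customer's record and current context. It then uses the exact oracle and critical prices.

**Theorem 3.** *For a no-regret plug-in rule, either $Q(\cdot\mid\mathcal D,x)$ is always the exact posterior law of $\phi(x^\top\theta_4)$, or there is a sequence of events on which customer 1 gains $\Omega(T)$ from a single false bid. The second alternative holds for the variational update of [1, Algorithm 2], whatever its regret.*

Finally, we let customers know their own parameters.

**Theorem 4.** *(a) If a mechanism is truthful for informed customers, then for all descriptions and Lebesgue-almost all costs, the event $\{i\in S_t\}$ is independent of $\theta_i$. Consequently $\mathbb E f_t(S_t)\le\max_S\mathbb E f_t(S)$, where $S$ ranges over fixed feasible sets.*

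*(b) Under Algorithm 1 with the exact oracle, an informed customer whose prior has a bounded density gains $O(\bar b\,(T\log T)^{2/3})$. The constant depends only on $m$, $L$ and the density bound. For one such prior, with $N=2$ and $\bar b=1$, there are scenarios with gain $\Omega(T^{2/3}/\log T)$.*

The proofs of the lemmas used below are in the Appendix.

### B. Proof of Theorem 1

Fix any strategy of customer $i$. Bids and selections depend on $\Theta$ only through past outcomes, so the law of $\Theta$ given $H_t$ is the product of the posteriors in Step 2. Averaging over $H_t$ shows that the sample $\hat\Theta_t$ has the prior law, *for every strategy*.

The utility at event $t$ satisfies

$$\mathbb 1\{i\in S_t\}(\pi_{i,t}-c_{i,t})\le(\pi_{i,t}-c_{i,t})_+ ,$$

with equality for the truthful bid, by monotonicity. Given the scenario, the right side is a function of $\hat\Theta_t$ alone. Its expectation is thus the same for all strategies, which proves the incentive claims.

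For (2), we use the information-theoretic argument of [18], [19], which does not need the oracle to be optimal. Let $\bar p_{i,t}$ and $v_{i,t}$ be the mean and variance of $p_{i,t}$ given $H_t$, and let $a_{i,t}:=\mathbb P(i\in S_t\mid H_t)$.

**Lemma 1.** *Under truthful bidding, $\sum_{t\le T}\mathbb E[a_{i,t}v_{i,t}]\le(1+\log M)/2$.*

Given $H_t$, the vectors $\hat p_t$ and $p_t$ are independent and identically distributed. Hence the $t$-th term of (2) equals

$$\sum_i d_{i,t}\,\mathbb E\big[\mathbb 1\{i\in S_t\}(\hat p_{i,t}-\bar p_{i,t})\big]\le\bar d\sum_i\mathbb E\sqrt{a_{i,t}v_{i,t}}.$$

Summing over $t$ and applying the Cauchy–Schwarz inequality and Lemma 1 gives (2). □

### C. Proof of Theorem 2

The starting point is that earlier bids cannot affect a customer's later chances.

**Lemma 2.** *Let a mechanism be truthful for customer $i$, and let $H$ be a reachable history before event $s$. Fix the descriptions and bids of events $s,\dots,t$ other than $r_{i,t}$. Let $q(a):=\mathbb P(i\in S_t\mid H)$ when $r_{i,t}=a$. Then $q$ is nonincreasing, and its one-sided limits $q(a\pm)$ do not depend on $r_{i,s},\dots,r_{i,t-1}$.*

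We also use a consequence of the no-regret property. Suppose one event is repeated after a reachable history $H$, and its optimal set is almost surely unique. Let $\gamma(\Theta)>0$ be the gap to the second-best set. Then

$$\sum_{t=s}^T\mathbb P(S_t\ne S^*,\,H)\le T\,\mathbb P(\gamma<\epsilon)+\mathrm{BayRegret}(T)/\epsilon$$

for every $\epsilon>0$. Therefore

$$\frac1T\sum_{t=s}^T\mathbb P(S_t\ne S^*\mid H)\to0. \tag{4}$$

Uniqueness holds when the priors have densities, because the probabilities $p_i$ are then independent and have no atoms.

*Part (b).* Choose $a'<r_i<a''$ so that all bids of $i$ in $[a',a'']$ give the same feasible sets. Let $q_t(\cdot)$, $q_t'(\cdot)$ and $q_t''(\cdot)$ be the functions of Lemma 2 when, at events $s,\dots,t-1$, customer $i$ abstains, bids $a'$ and bids $a''$, respectively. Then

$$q_t''(a'')\le q_t(r_i+)\le q_t(r_i)\le q_t(r_i-)\le q_t'(a'). \tag{5}$$

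Each outer term is a selection probability in a repeated event with optimal set $S^*$. By (4), its average distance from $\mathbb P(i\in S^*\mid H)$ tends to zero. This proves (b), and also the same statement for $q_t(r_i-)$.

For a function $g$ of records, define

$$\Delta_{j,x}g(\mathcal D):=\mathbb E[g(\mathcal D')\mid\mathcal D]-g(\mathcal D),$$

where $\mathcal D'$ extends $\mathcal D$ by one fresh outcome of customer $j$ at context $x$. For any stationary truthful mechanism, define $h$ as in part (c).

**Lemma 3.** *Under (R1), $\Delta_{i,x}h=0$ for all $x$. Under (R1) and (R2), $\Delta_{j,x}h=0$ for all $j$ and $x$.*

*Part (a).* We first show that the mechanism is responsive. Apply (b) to a sole bidder. While it abstains the record does not change, so $q_t$ is constant and must equal one. This gives (R1) at reachable records. By induction on the number of observations, every record is reachable.

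Suppose (R2) fails for some $\mathcal D,i,j,x$. Take an event in which $j$ has context $x$, all customers other than $i,j$ abstain, and

$$d_i=1,\quad d_j=\phi(-mL)/2,\quad r_i=2b/3,\quad r_j=3b/4.$$

Customer $j$ is surely selected, so its left-limit function $h_j$ has $h_j(\mathcal D)=1$. We have $h_j\le1$, and $\Delta_{j,x}h_j=0$ by Lemma 3. Thus $h_j$ remains one after any further observations of $j$ at $x$.

Now repeat this event with $r_j$ lowered to $2b/3$. Customer $j$ is selected forever, which excludes $i$ and costs at least $\phi(-mL)/2$ per event. This contradicts the no-regret property, so (R2) holds.

Adding observations one at a time, Lemma 3 shows that $h(\mathcal D_t)$ is a martingale along any fixed sequence of events. Hence $q_t(r_i-)=h(\mathcal D)$ for all $t$, and (5) gives $h(\mathcal D)=\mathbb P(i\in S^*\mid\mathcal D)$. The right side is constant near a generic $r_i$. A monotone function whose left limits are constant on an open interval is constant there, which proves (3).

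*Part (c).* Let $F$ be a finite list of customer–context pairs, with repetitions allowed. A *batch* consists of one fresh outcome for each entry of $F$. By Lemma 3, the value of $h$ after $n$ batches is a bounded martingale. Its limit is invariant under finite permutations of the batches, which are i.i.d. given $\Theta$. By the Hewitt–Savage law, the limit is almost surely a function $\chi_F(\Theta)$. For the record $\mathcal D$ formed by any fixed finite subcollection of these outcomes, it follows that

$$h(\mathcal D)=\mathbb E[\chi_F(\Theta)\mid\mathcal D]. \tag{6}$$

Let $F_0$ contain $m$ linearly independent contexts for each customer, so that its infinite sequence of outcomes determines $\Theta$. For $F\supseteq F_0$, apply (6) to the $F_0$-outcomes of the first $n$ batches and let $n\to\infty$. This gives $\chi_F=\chi_{F_0}$ almost surely. Every record arises with positive probability from some such $F$, so $\chi:=\chi_{F_0}$ works. □

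### D. Proof of Theorem 3

For a context $x$ and a level $\tau\in(0,1)$, put $g(\mathcal D):=Q([0,\tau)\mid\mathcal D,x)$. First suppose that $\delta:=\Delta_{4,x}g(\mathcal D)\ne0$ for some $\mathcal D,x,\tau$.

We use three kinds of events, all with budget 10. The *value* of a customer is its load times the probability given to the oracle. Customer 4 has load one, so its value is $\hat p$.

1. *Preparation.* Customer 4 is the sole bidder in $k$ events with the contexts listed in $\mathcal D$. The record $\mathcal D$ results with some probability $w>0$.
2. *One deciding event.* Customers 2 and 3 abstain. Customer 4 has cost 10 and context $x$, and customer 1 has value 2. If customer 1 bids 10, it is selected and paid 10. If it abstains, customer 4 is selected and observed.
3. *Pricing events, repeated forever.* The costs are $(5,5,6,4)$, the values are $(3+\tau,2,3,\hat p)$, and customer 4 has context $x$.

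In a pricing event, $\{1,2\}$ is selected for every $\hat p$, so the record of customer 4 never changes again. The best set without customer 1 is $\{3,4\}$, with value $3+\hat p$. If customer 1 bid in $(5,6]$, it would win together with customer 4. If it bid in $(6,10]$, it could only be selected alone, and would win exactly when $\hat p<\tau$. Its price is therefore

$$6+4\cdot\mathbb 1\{\hat p<\tau\}. \tag{7}$$

If $\delta>0$, give customer 1 cost 10 in the deciding event, and let it deviate by abstaining when the record is $\mathcal D$. If $\delta<0$, give it cost 11, and let it deviate by bidding 10 at that record. In both cases the gain is at least $w\,(4|\delta|(T-k-1)-1)=\Omega(T)$.

Now suppose that $\Delta_{4,x}g\equiv0$ for all $x$ and $\tau$. By taking limits, the same holds for $g^+(\mathcal D):=Q([0,\tau]\mid\mathcal D,x)$. Prepare $\mathcal D$, and then repeat an event in which customer 1 has value $\tau$, customer 4 has context $x$, both bid the whole budget, and the others abstain. At every repetition, the probability given $\mathcal D$ that customer 1 wins lies between $g(\mathcal D)$ and $g^+(\mathcal D)$. By (4),

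$$g(\mathcal D)\le\mathbb P(\phi(x^\top\theta_4)<\tau\mid\mathcal D)\le g^+(\mathcal D).$$

Since this holds for all $\tau$, the law $Q$ is the exact posterior.

The variational update keeps a Gaussian law for $\theta_4$ and adds a positive multiple of $xx^\top$ to its precision. The sampled logit is thus Gaussian, and its variance strictly decreases after either outcome. If $\Delta_{4,x}g(\mathcal D)$ vanished for all $\tau$, a Gaussian would be a mixture of two Gaussians of smaller variance. Comparing tails rules this out, so the first case applies. □

### E. Proof of Theorem 4

*Part (a).* Let $\mathcal P_i(B)>0$. An informed customer can confine its deviations to the event $\theta_i\in B$. The mechanism is therefore truthful for $i$ under the prior conditioned on this event.

Apply Lemma 2 with $s=1$ to $q_B(a):=\mathbb P(i\in S_t\mid\theta_i\in B)$, where $a=r_{i,t}$. Its one-sided limits are the same as if $i$ had abstained before $t$. In that case $H_t$ is independent of $\theta_i$, so the limits do not depend on $B$. They agree with each other outside one countable set of bids, and there $q_B(a)$ does not depend on $B$.

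Fubini's theorem gives the claimed independence for almost all costs. Then

$$\mathbb E f_t(S_t)=\mathbb E\sum_{i\in S_t}d_{i,t}\,\mathbb E[p_{i,t}]\le\max_S\mathbb E f_t(S).$$

*Part (b).* Write $y_t=x_{i,t}^\top\theta_i$ and $\hat y_t=x_{i,t}^\top\hat\theta_{i,t}$.

**Lemma 4.** *For every informed strategy, $\mathbb E\sum_{t\le T}\mathbb 1\{i\in S_t\}(\hat y_t-y_t)^2=O(\log^2T)$, with a constant depending only on $m$ and $L$.*

Let $u_t(y,\Theta_{-i})$ denote $(\pi_i-c_{i,t})_+$ when the oracle is given logit $y$ for customer $i$ and parameters $\Theta_{-i}$ for the others. It is nondecreasing in $y$ and lies in $[0,\bar b]$. For any $\epsilon>0$, the utility at event $t$ is thus at most

$$u_t(y_t+\epsilon,\hat\Theta_{-i,t})+\bar b\,\mathbb 1\{i\in S_t\}(\hat y_t-y_t)^2/\epsilon^2.$$

Given $\theta_i$ and $H_t$, the posteriors of the other customers are still correct. Hence $(\theta_i,\hat\Theta_{-i,t})$ has the law of $\Theta$. Since the first context coordinate is one, $y_t$ has a density bounded by a constant $\rho$. Also $\int[u_t(y+\epsilon,\cdot)-u_t(y,\cdot)]\,dy\le\bar b\epsilon$. Therefore

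$$\mathbb E\,u_t(y_t+\epsilon,\hat\Theta_{-i,t})\le\mathbb E\,u_t(y_t,\Theta_{-i})+\rho\bar b\epsilon.$$

The first term on the right is the truthful utility. The gain is at most $\bar b\,(\rho\epsilon T+O(\log^2T)/\epsilon^2)$, and $\epsilon=(\log^2T/T)^{1/3}$ gives the upper bound. The following lemma completes the proof.

**Lemma 5.** *Let $N=2$ and $m=1$, with $\theta_2$ known and $p=\phi(\theta_1)$ uniform on $[1/3,2/3]$. There is a scenario of length $2T$ with unit budgets in which an informed customer 1 gains $\Omega(T^{2/3}/\log T)$.* □

## V. Numerical Example

We evaluate the price (7) in closed form when the stay-in probability of customer 4 is uniform on $[1/3,2/3]$ and $\tau=0.51$. One observation moves the posterior mean from $1/2$ to $14/27$ or $13/27$, with equal probability. The table gives the expected price of customer 1 in each later event.

| Estimate for customer 4 | Not observed | Stayed in | Opted out | Observed, on average |
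|---|---|---|---|---|
| Posterior mean | 10 | 6 | 10 | 8 |
| Exact TS | 8.12 | 7.79 | 8.45 | 8.12 |

With the posterior mean, blocking one observation earns customer 1 two extra units in every later event. With TS, the observation moves the price but leaves its expectation unchanged.

## VI. Conclusion

When customers bid repeatedly, exact Bayesian inference is what protects OLS with critical prices from manipulation. Among stationary no-regret mechanisms, no other selection probabilities can be made truthful by any payments. The protection remains approximately valid when customers know their own behavior. Two questions are left open: how to treat contexts that depend on past selections, and how much load reduction is achieved in an exact equilibrium among informed customers.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Let $\ell_t(\theta)$ be the likelihood of customer $i$'s record before event $t\le T+1$. Partition $[-L,L]^m$ into $M$ cubes of side at most $1/(mT)$, and let $K$ be the cube containing $\theta_i$. The log-likelihood of one outcome is 1-Lipschitz in the logit, so $\log\ell_t$ varies by at most one on $K$. Thus

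$$\int\ell_t\,d\mathcal P_i\ge e^{-1}\mathcal P_i(K)\,\ell_t(\theta_i). \tag{8}$$

Write $\mathrm{kl}$ for the Bernoulli relative entropy. By the chain rule and (8),

$$\sum_t\mathbb E\big[\mathbb 1\{i\in S_t\}\mathrm{kl}(p_{i,t},\bar p_{i,t})\big]=\mathbb E\log\frac{\ell_{T+1}(\theta_i)}{\int\ell_{T+1}\,d\mathcal P_i}\le1+\log M,$$

because the entropy of $K$ is at most $\log M$. Given $H_t$, the set $S_t$ is independent of $\theta_i$. Pinsker's inequality therefore bounds the left side below by $2\sum_t\mathbb E[a_{i,t}v_{i,t}]$. □

### B. Proof of Lemma 2

We use Myerson's lemma [15]. If $X:(0,\infty)\to[0,1]$ and $P$ satisfy $P(c)-cX(c)\ge P(a)-cX(a)$ for all $a,c>0$, then $X$ is nonincreasing and $P(c)-cX(c)+\int_0^cX$ is constant.

Let $X(a)$ and $P(a)$ be the selection probability and expected payment of $i$ at event $s$, given $H$, when it bids $a$. Consider scenarios that end at $s$ and whose earlier costs equal the bids in $H$. The customer may deviate at $H$ alone, so Myerson's lemma applies. Both functions vanish above the budget, so the truthful utility is $\int_c^\infty X$.

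The same holds at every reachable history. Averaging over the finitely many histories before $t$ that extend $H$, we find that $q$ is nonincreasing and that the truthful utility at event $t$ has conditional mean $\int_{r_{i,t}}^\infty q$.

Now extend the scenario to event $t$, with later costs equal to the fixed bids. Let $W_t(a)$ be the expected utility from events $s+1,\dots,t$, given $H$, after bid $a$ at event $s$. It does not depend on the true cost at $s$. Truthfulness says that $(X,P+W_t)$ also satisfies Myerson's condition, so $W_t$ is constant. Hence

$$W_t-W_{t-1}=\int_{r_{i,t}}^\infty q(a)\,da$$

does not depend on $r_{i,s}$. Applying this at later histories and averaging gives the same conclusion for $r_{i,s+1},\dots,r_{i,t-1}$. Taking one-sided derivatives in $r_{i,t}$ finishes the proof. □

### C. Proof of Lemma 3

Under (R1), every record $\mathcal D$ is reachable. Apply Lemma 2 to two consecutive events starting from $\mathcal D$, of which the second is $(e,r)$.

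First let all customers except $i$ abstain in the first event, and give $i$ the context $x$. If $i$ abstains too, $q(r_i-)=h(\mathcal D)$. If it bids below the budget, $q(r_i-)=h(\mathcal D)+\Delta_{i,x}h(\mathcal D)$. Thus $\Delta_{i,x}h=0$.

Next let the first event be the one in (R2). If $i$ abstains, $j$ is surely selected, so $q(r_i-)=h(\mathcal D)+\Delta_{j,x}h(\mathcal D)$. If $i$ bids as in (R2), at most one customer is selected, and it is $j$ with some probability $\beta<1$. Selecting $i$ leaves the mean of $h$ unchanged, so $q(r_i-)=h(\mathcal D)+\beta\Delta_{j,x}h(\mathcal D)$. Thus $\Delta_{j,x}h=0$. □

### D. Proof of Lemma 4

With sums over the events $s<t$ in which $i$ was selected, put

$$V_t=mI+\sum x_{i,s}x_{i,s}^\top,\qquad g_t=\sum(z_{i,s}-p_{i,s})x_{i,s}.$$

The following two bounds [20, Theorem 1 and Lemma 11] hold for any adaptive selection, including one that depends on $\theta_i$. First, with probability at least $1-1/T$, for all $t\le T$,

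$$\|g_t\|_{V_t^{-1}}^2\le\tfrac14\big(m\log(1+T)+2\log T\big).$$

Second, on every path,

$$\sum_{t\le T}\mathbb 1\{i\in S_t\}\|x_{i,t}\|_{V_t^{-1}}^2\le2m\log(1+T). \tag{9}$$

Let $\kappa=\phi'(mL)$. For $\theta\in[-L,L]^m$ and $v=\theta-\theta_i$, Taylor's theorem gives

$$\log\frac{\ell_t(\theta)}{\ell_t(\theta_i)}\le g_t^\top v-\frac\kappa2\big(\|v\|_{V_t}^2-4m^2L^2\big)\le\frac{\|g_t\|^2_{V_t^{-1}}}{\kappa}+2\kappa m^2L^2-\frac\kappa4\|v\|_{V_t}^2.$$

With probability at least $1-1/T$, we also have $\mathcal P_i(K)\ge1/(MT)$. On both good events, (8) shows that the sampling distribution puts mass at most $T^{-2}$ on $\{\|v\|_{V_t}^2>C\log T\}$, for a large enough $C=C(m,L)$.

Hence, with probability at least $1-3/T$, all $t\le T$ satisfy $(\hat y_t-y_t)^2\le C\log T\,\|x_{i,t}\|^2_{V_t^{-1}}$. On this event, (9) gives the claim. The complement contributes at most $12m^2L^2$ to the expectation. □

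### E. Proof of Lemma 5

*The scenario.* In the first $T$ events, customer 2 abstains and customer 1 has cost one. Customer 1 can thus accept or refuse each observation at zero utility.

In event $T+s$, customer 2 has cost one and value $\tau_s=(T+1-s)/T$. Customer 1 has load one and cost $1/2$, and it earns $1/2$ exactly when $\hat p>\tau_s$. Note that $\sum_s\mathbb 1\{p>\tau_s\}$ is within one of $Tp$.

Let $n=\lceil T^{2/3}\log^2T\rceil$ with $T$ large, and let $\mathcal D$ be the first $n$ outcomes. Strategy 0 accepts only these $n$ observations, while strategy 1 is truthful and accepts all $T$. Both bid truthfully in the second half. Let $w_0$ and $w_1$ be their expected numbers of second-half wins given $(p,\mathcal D)$.

Neither strategy uses $p$, so $\mathbb Ew_0=\mathbb Ew_1$ by the proof of Theorem 1. An informed customer chooses the better one after seeing $\mathcal D$, and gains

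$$\tfrac12\mathbb E(w_0-w_1)_+=\tfrac14\mathbb E|w_0-w_1|. \tag{10}$$

Under either strategy, the probability of winning event $T+s$ given the history is $G_s:=\mathbb P(p>\tau_s\mid H_{T+s})$.

*Strategy 1.* We have $\mathbb E|G_s-\mathbb 1\{p>\tau_s\}|\le2\mathbb E\min(G_s,1-G_s)$. The last expectation is the Bayes error for deciding whether $p>\tau_s$. It is at most the error of the decision based on the mean $\bar z$ of the first $T$ outcomes. Summing over $s$ gives

$$\mathbb E|w_1-Tp|\le2T\,\mathbb E|\bar z-p|+3\le\sqrt T+3. \tag{11}$$

*Strategy 0.* Let $G_s^0:=\mathbb P(p>\tau_s\mid\mathcal D)=\mathbb E[G_s\mid\mathcal D]$ and $\bar p:=\mathbb E[p\mid\mathcal D]$. Then $\sum_sG_s^0$ is within one of $T\bar p$. Let $y$ be the mean of $\mathcal D$ clipped to $[1/3,2/3]$, and put

$$\delta=\sqrt{\log T/n},\qquad\eta=\mathbb P(|p-y|\ge\delta\mid\mathcal D).$$

Hoeffding's inequality gives $\mathbb E\eta\le2T^{-2}$.

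Condition on $\mathcal D$. If $|\tau_s-y|>\delta$, then $\mathbb E|G_s-G_s^0|\le2\min(G_s^0,1-G_s^0)\le2\eta$. At most $3\delta T$ indices remain. Since the thresholds decrease, for each remaining index the number $K_s$ of earlier second-half wins has mean at most $3\delta T+T\eta$.

The mutual information between $p$ and $H_{T+s}$ is at most the mean relative entropy between the laws of the history under $p$ and under $y$. Since $\mathrm{kl}(p,y)\le\frac92(p-y)^2$, this is at most

$$\mathbb E[K_s\,\mathrm{kl}(p,y)]\le\tfrac92(3\delta^3T+2T\eta).$$

By Pinsker's inequality, $\mathbb E|G_s-G_s^0|$ is at most the square root of this bound. Summing over $s$ and averaging over $\mathcal D$ yields

$$\mathbb E|w_0-T\bar p|=O(T^{3/2}\delta^{5/2})=O(T^{2/3}\log^{-5/4}T). \tag{12}$$

Finally, two values of $p$ at distance $1/(3\sqrt n)$ give laws of $\mathcal D$ with relative entropy at most $1/2$, and hence total variation at most $1/2$. The mean absolute errors of $\bar p$ at these two values therefore sum to at least $1/(6\sqrt n)$. Averaging over the prior gives $\mathbb E|\bar p-p|=\Omega(n^{-1/2})$. By (10)–(12), the gain is $\Omega(T/\sqrt n)=\Omega(T^{2/3}/\log T)$. □

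## References

[1] X. Chen, Y. Nie, and N. Li, "Online residential demand response via contextual multi-armed bandits," arXiv:2003.03627, 2020.

[2] S.-M. Li, M. Mahdian, and R. P. McAfee, "Value of learning in sponsored search auctions," *WINE*, 2010.

[3] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM J. Comput.*, 2014.

[4] N. Devanur and S. Kakade, "The price of truthfulness for pay-per-click auctions," *ACM EC*, 2009.

[5] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, 2015.

[6] "Optimal ex-post monotone allocation in adversarial multi-armed bandits," arXiv:2612.32604, 2026.

[7] S. Jain, B. Narayanaswamy, and Y. Narahari, "A multiarmed bandit incentive mechanism for crowdsourcing demand response in smart grids," *AAAI*, 2014.

[8] H. Nazerzadeh, A. Saberi, and R. Vohra, "Dynamic pay-per-action mechanisms and applications to online advertising," *Oper. Res.*, 2013.

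[9] K. Kandasamy, J. Gonzalez, M. Jordan, and I. Stoica, "VCG mechanism design with unknown agent values under stochastic bandit feedback," *J. Mach. Learn. Res.*, 2023.

[10] D. Bergemann and J. Välimäki, "The dynamic pivot mechanism," *Econometrica*, 2010.

[11] V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo, "Non-clairvoyant dynamic mechanism design," *Econometrica*, 2020.

[12] M. Sellke and A. Slivkins, "The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity," *Oper. Res.*, 2023.

[13] Y. Hu and L. Duan, "Truthful mechanisms for linear bandit games with private contexts," arXiv:2501.03865, 2025.

[14] J. Hartline and B. Lucier, "Bayesian algorithmic mechanism design," *STOC*, 2010.

[15] R. Myerson, "Optimal auction design," *Math. Oper. Res.*, 1981.

[16] Y. Singer, "Budget feasible mechanisms," *FOCS*, 2010.

[17] N. Gravin, Y. Jin, P. Lu, and C. Zhang, "Optimal budget-feasible mechanisms for additive valuations," *ACM Trans. Econ. Comput.*, 2020.

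[18] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, 2016.

[19] G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz, "Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits," *NeurIPS*, 2022.

[20] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.
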